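\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of the PAC guarantee in relative precision\\ for an adaptive bandit algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns the search for the largest expectation among finitely many random variables. Billaud-Friess, Macherey, Nouy and Prieur gave an adaptive bandit algorithm that stops almost surely and returns a probably approximately correct (PAC) solution in relative precision. We prove their result, with the same constants, without bounding the error of their estimate. A confidence interval that passes the stopping test is too short to contain both the best expectation and an unacceptable one. This orders the endpoints of the two corresponding intervals, so only the monotonicity of the selection rule matters. The guarantee therefore holds for every monotone rule, including the choice of the largest empirical mean.
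\end{abstract}

\section{Introduction}

Let $Z(\xi)$, $\xi\in\Xi$, be finitely many integrable real random variables, called arms, with expectations $\mu(\xi)$. We are interested in solving
\begin{equation}\label{eq:problem}
\max_{\xi\in\Xi}\ \mu(\xi)
\end{equation}
when the arms are known only through samples. One example is the choice of a treatment in a clinical trial. Another is the choice of a snapshot in a probabilistic reduced basis method \cite{BMNP23}.

Finitely many samples do not in general determine a maximizer $\xi^\star$ of \eqref{eq:problem}, so one asks for a probably approximately correct (PAC) answer. For absolute errors, elimination and racing algorithms obtain such an answer by comparing confidence intervals \cite{EMM06,MSA08}. Multiplicative errors are studied for other algorithms in \cite{MJTN20} and, with positive expectations, in \cite[Appendix I]{JDK23}. Here the expectations may have either sign. Given $\tau,\lambda\in(0,1)$, the output $\hat\xi$ should satisfy
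\begin{equation}\label{eq:PAC}
\mathbb{P}\left(\mu(\xi^\star)-\mu(\hat\xi)\le\tau|\mu(\xi^\star)|\right)\ge1-\lambda .
\end{equation}

Billaud-Friess, Macherey, Nouy and Prieur \cite{BMNP22} proposed a non-adaptive and an adaptive algorithm for this task. Their main result, \cite[Proposition 3.3]{BMNP22}, says that the adaptive algorithm stops almost surely and satisfies \eqref{eq:PAC}. Theirs is the only proof we know of. It first bounds the relative error of an estimate due to Mnih \cite{Mnih08}. It then propagates the errors of two arms through a chain of inequalities involving their signs. Termination is proved by contradiction along a subsequence.

We replace both error computations by a comparison of endpoints, and the subsequence argument by a count. The two halves of our comparison have well-known counterparts in absolute precision. Maximizing a lower confidence bound loses at most the length of the interval of the best arm, and maximizing an upper bound loses at most the length of the interval of the chosen arm (see, e.g., \cite[Corollaries 3 and 4]{Xiao21}). Our observation is that, for a rule increasing in both endpoints, one of these two arguments always applies. The rule of \cite{BMNP22} is of this kind, since their estimate is the harmonic mean of the endpoints. That this mean minimizes the worst relative error over an interval goes back to P\'olya \cite{Polya50}, but we shall not need this property.

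Section \ref{sec:intervals} contains the two lemmas on which the proof rests. It also states a complexity bound for a single arm, which the main proof does not use. Section \ref{sec:algorithms} proves the guarantees of both algorithms, the main result being Proposition \ref{prop:main}, and ends with a comparison of the two proofs.

\section{Confidence intervals with guaranteed relative precision}
\label{sec:intervals}

Let $(Z_i)_{i\ge1}$ be i.i.d.\ copies of an integrable random variable $Z$ with expectation $\mu$, and set
\[
\overline Z_m=\frac1m\sum_{i=1}^mZ_i,\qquad
\overline V_m=\frac1m\sum_{i=1}^m(Z_i-\overline Z_m)^2 .
\]
Given a sequence $(d_m)_{m\ge1}$ in $(0,1)$, we work with intervals $I_m=[\overline Z_m-c_m,\overline Z_m+c_m]$. The radius $c_m\ge0$ is computed from $Z_1,\dots,Z_m$, and we require that
\begin{equation}\label{eq:radii}
\mathbb{P}(\mu\notin I_m)\le d_m\quad\text{for all }m\ge1,
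\qquad c_m\to0\quad\text{almost surely}.
\end{equation}
We also set $I_0=\mathbb{R}$. The radii used in \cite{BMNP22} come from two standard inequalities.

\begin{theorem}[{\cite[Chapter 5]{LS20}}]\label{th:subgaussian}
If $\mathbb{E}[e^{t(Z-\mu)}]\le e^{\gamma t^2/2}$ for all $t\in\mathbb{R}$, then $\mathbb{P}(\mu\notin I_m)\le d_m$ for
\[
c_m=\sqrt{\frac{2\gamma\log(2/d_m)}{m}} .
\]
\end{theorem}

\begin{theorem}[{\cite[Theorem 1]{AMS09}}]\label{th:bernstein}
If $Z$ takes values in $[a,b]$, then $\mathbb{P}(\mu\notin I_m)\le d_m$ for
\[
c_m=\sqrt{\frac{2\overline V_m\log(3/d_m)}{m}}+\frac{3(b-a)\log(3/d_m)}{m}.
\]
\end{theorem}

Under the assumption $\log(1/d_m)/m\to0$ made in \cite{BMNP22}, both radii tend to zero (for the second, note that $\overline V_m\le(b-a)^2$). Hence both satisfy \eqref{eq:radii}.

\subsection{Narrow intervals and Monte-Carlo estimates}

Fix $\tau>0$ and let $\epsilon=\tau/(2+\tau)\in(0,1)$. We call an interval $I=[z-c,z+c]$ \emph{narrow} if $z\ne0$ and $c\le\epsilon|z|$. The interval $\mathbb{R}$ is not narrow. A narrow interval does not contain $0$. Since $c\le\epsilon|z|$ is the same inequality as $2c\le\tau(|z|-c)$, it also satisfies
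\begin{equation}\label{eq:length}
\operatorname{length}(I)\le\tau|y|\qquad\text{for every }y\in I .
\end{equation}
We write $I\prec J$ if $\min I<\min J$ and $\max I<\max J$. Such intervals may overlap.

\begin{lemma}\label{lem:order}
Let $I$ and $J$ be narrow intervals, $x\in I$ and $y\in J$. If $y-x>\tau|y|$, then $I\prec J$.
\end{lemma}

\begin{proof}
By \eqref{eq:length}, neither interval contains both $x$ and $y$. As $x<y$, it follows that $\min I\le x<\min J$ and $\max I<y\le\max J$.
\end{proof}

To a narrow interval $I=[z-c,z+c]=[\beta^-,\beta^+]$, with $s=\operatorname{sign}(z)$, the non-adaptive and the adaptive algorithm of \cite{BMNP22} attach respectively the estimates
\[
g(I)=z-\epsilon sc=\frac{1+\epsilon s}{2}\,\beta^-+\frac{1-\epsilon s}{2}\,\beta^+
\qquad\text{and}\qquad
h(I)=z-\frac{c^2}{z}=\frac{2}{1/\beta^-+1/\beta^+}.
\]
We call a real function $f$ of narrow intervals \emph{monotone} if $I\prec J$ implies $f(I)<f(J)$.

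\begin{lemma}\label{lem:monotone}
The estimates $g$ and $h$ are monotone.
\end{lemma}

\begin{proof}
On each side of $0$, $g$ is an average of the endpoints with fixed positive weights and $h$ is their harmonic mean, so both increase strictly with each endpoint. Moreover, both are negative on negative intervals and positive on positive intervals.
\end{proof}

\subsection{Complexity analysis}

This subsection is not needed for \eqref{eq:PAC}. Let $M$ be the first index $m$ such that $I_m$ is narrow, and let $W$ be the number of indices $m\ge0$ such that $I_m$ is not narrow. Clearly $M\le W$. For $\delta\in(0,1)$ and $p>1$, take
\begin{equation}\label{eq:dm}
d_m=\kappa\delta m^{-p},\qquad\kappa=\frac{p-1}{p},
\end{equation}
so that $\sum_{m\ge1}d_m\le\delta$.

\begin{proposition}\label{prop:complexity}
Let $Z$ take values in $[a,b]$, $a<b$, with expectation $\mu\ne0$ and variance $\sigma^2$. Let $c_m$ be given by Theorem \ref{th:bernstein} and \eqref{eq:dm}. Set $v=\max(\sigma^2,\epsilon^2\mu^2)$, $\Gamma=(\sqrt{2e}+3)^2$ and
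\[
\nu=\min\left(\frac{v}{(b-a)^2},\frac{\epsilon^2\mu^2}{(1+\epsilon)^2\,\Gamma v}\right),\qquad
K=\left\lceil\frac2\nu\left(p\log\frac{2p}{\nu}+\log\frac{3}{\kappa\delta}\right)\right\rceil .
\]
Then $\mathbb{P}(M>K)\le4\delta/3$ and $\mathbb{E}[M]\le\mathbb{E}[W]\le K+4\delta/3$.
\end{proposition}

The proof is given in Appendix \ref{app}.

\begin{remark}
Proposition \ref{prop:complexity} implies \cite[Proposition 2.7]{BMNP22}, where $2e\approx5.44$ is replaced by $2+2\sqrt2+2/3\approx5.50$. Indeed $\nu\le1/\Gamma<1$, and $K$ is a non-increasing function of $\nu\in(0,1)$.
\end{remark}

\section{PAC guarantees for the optimization algorithms}
\label{sec:algorithms}

Let $\tau,\lambda\in(0,1)$. Each arm $\xi$ has its own sequence of i.i.d.\ samples, and hence its own intervals $I_{\xi,m}$, $m\ge0$. We assume the following.
\begin{quote}
\textbf{(H)} For every $\xi\in\Xi$, we have $\mu(\xi)\ne0$ and the intervals $I_{\xi,m}$ satisfy \eqref{eq:radii}, with $\sum_{m\ge1}d_m\le\lambda/\#\Xi$.
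\end{quote}
As noted after Theorem \ref{th:bernstein}, (H) holds in the setting of \cite[Propositions 3.1 and 3.3]{BMNP22}.

Probability enters through two facts only. First, the radii tend to $0$ and, by the strong law of large numbers, the centers tend to $\mu(\xi)\ne0$. Therefore
\begin{equation}\label{eq:finite}
\mathcal W=\{(\xi,m):\ I_{\xi,m}\text{ is not narrow}\}\quad\text{is almost surely finite}.
\end{equation}
Second, by a union bound,
\begin{equation}\label{eq:event}
A=\{\mu(\xi)\in I_{\xi,m}\text{ for all }\xi\text{ and }m\}\quad\text{has probability at least }1-\lambda .
\end{equation}
In both algorithms, $m(\xi)$ is the number of samples drawn so far from arm $\xi$, and $I_\xi=I_{\xi,m(\xi)}$ is its current interval, with endpoints $\beta_\xi^-\le\beta_\xi^+$. Ties are broken arbitrarily.

\subsection{Non-adaptive algorithm}

Algorithm \ref{alg:nonadaptive} restates \cite[Algorithm 1]{BMNP22}.

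\begin{algorithm}[H]
\caption{Non-adaptive algorithm of \cite{BMNP22}}
\label{alg:nonadaptive}
\begin{algorithmic}[1]
\STATE Sample each arm $\xi\in\Xi$ until $I_\xi$ is narrow.
\STATE Return a maximizer $\hat\xi$ of $g(I_\xi)$ over $\Xi$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:nonadaptive}
Under (H), Algorithm \ref{alg:nonadaptive} stops almost surely and its output satisfies \eqref{eq:PAC}.
\end{proposition}

\begin{proof}
It stops by \eqref{eq:finite}. On $A$, Lemmas \ref{lem:order} and \ref{lem:monotone} give $g(I_\xi)<g(I_{\xi^\star})$ for every arm $\xi$ with $\mu(\xi^\star)-\mu(\xi)>\tau|\mu(\xi^\star)|$, so no such arm is returned.
\end{proof}

\subsection{Adaptive algorithm}

Algorithm \ref{alg:adaptive} samples only the arms of an active set $\Xi_n$. An arm may leave this set and come back later. The set is never empty, since it contains an arm with the largest lower endpoint.

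\begin{algorithm}[H]
\caption{Adaptive algorithm of \cite{BMNP22}}
\label{alg:adaptive}
\begin{algorithmic}[1]
\STATE Start from $n=0$, $\Xi_0=\Xi$ and $m(\xi)=0$ for every $\xi$.
\WHILE{$\#\Xi_n>1$ \textbf{and} $I_\xi$ is not narrow for some $\xi\in\Xi_n$}
\STATE For every $\xi\in\Xi_n$, draw one more sample and increase $m(\xi)$ by one.
\STATE Increase $n$ by one and set $\Xi_n=\{\xi\in\Xi:\ \beta^+_\xi\ge\max_{\xi'\in\Xi}\beta^-_{\xi'}\}$.
\ENDWHILE
\STATE If $\Xi_n$ has a single element, return it as $\hat\xi$. Otherwise return a maximizer $\hat\xi$ of $h(I_\xi)$ over $\Xi_n$.
\end{algorithmic}
\end{algorithm}

This differs from \cite[Algorithm 2]{BMNP22} only in notation. There, an interval $I_{\xi,m}$ with center $z$ and radius $c$ is described by the ratio $\epsilon_{\xi,m}=c/|z|$, set to $+\infty$ if $m=0$ or $z=0$. The test $\epsilon_{\xi,m}>\tau/(2+\tau)$ says exactly that the interval is not narrow. On a narrow interval, the estimate $z-\epsilon_{\xi,m}\operatorname{sign}(z)\,c$ used there equals $z-c^2/z$.

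\begin{proposition}[Main result; {\cite[Proposition 3.3]{BMNP22}}]\label{prop:main}
Under (H), Algorithm \ref{alg:adaptive} stops almost surely and its output satisfies \eqref{eq:PAC}.
\end{proposition}

\begin{proof}
Each iteration samples an arm $\xi$ with $(\xi,m(\xi))\in\mathcal W$, and this pair never occurs again. So there are at most $\#\mathcal W$ iterations, and the algorithm stops almost surely by \eqref{eq:finite}.

Suppose that $A$ holds and consider the final state. The arm $\xi^\star$ is active, because
\[
\beta^+_{\xi^\star}\ge\mu(\xi^\star)\ge\mu(\xi)\ge\beta^-_\xi\qquad\text{for all }\xi\in\Xi .
\]
If it is the only active arm, it is returned. Otherwise all active arms have narrow intervals. An active arm $\xi$ with $\mu(\xi^\star)-\mu(\xi)>\tau|\mu(\xi^\star)|$ then satisfies $I_\xi\prec I_{\xi^\star}$ by Lemma \ref{lem:order}. Hence $h(I_\xi)<h(I_{\xi^\star})$ by Lemma \ref{lem:monotone}, and $\xi$ is not returned. Together with \eqref{eq:event}, this proves \eqref{eq:PAC}.
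\end{proof}

\begin{remark}\label{rem:rules}
The proof is unchanged if $h$ is replaced by any monotone function. One may thus return the active arm with the largest empirical mean, the largest lower endpoint or the largest upper endpoint, keeping the same stopping test. It is also unchanged if step 3 draws a batch of samples, the variant mentioned in \cite[Remark 3.5]{BMNP22}.
\end{remark}

\begin{remark}
When $\mu(\xi^\star)>0$, the larger threshold $\epsilon=\tau/(2-\tau)$ of \cite[Remarks 3.2 and 3.4]{BMNP22} is covered as well. With this threshold, a narrow interval containing a point $y>0$ satisfies $\beta^-\ge(1-\tau)\beta^+\ge(1-\tau)y$. It therefore contains no $x$ with $y-x>\tau y$. So Lemma \ref{lem:order} remains true for $y>0$, and we apply it only with $y=\mu(\xi^\star)$.
\end{remark}

\begin{remark}
For bounded arms, take the radii of Theorem \ref{th:bernstein} and the sequence \eqref{eq:dm} with $\delta=\lambda/\#\Xi$. Let $K(\xi)$ be the integer given by Proposition \ref{prop:complexity} for arm $\xi$. The expected number of iterations of Algorithm \ref{alg:adaptive} is then at most $\mathbb{E}[\#\mathcal W]\le\sum_{\xi}K(\xi)+4\lambda/3$. This bound ignores the gaps between the expectations, and does not explain the savings observed numerically in \cite{BMNP22}.
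\end{remark}

\subsection{Summary of the simplification}

The union bound, the convergence of the intervals and the fact that $\xi^\star$ stays active are standard, and they also appear in \cite{BMNP22}. The other three steps of the original proof are no longer needed. The relative error bound \cite[Proposition 2.3]{BMNP22} and the signed chain of inequalities leading to \cite[(37)]{BMNP22} give way to the two-sentence proofs of Lemmas \ref{lem:order} and \ref{lem:monotone}. The extraction of a constant subsequence of active sets gives way to the bound $\#\mathcal W$. The constant $\tau/(2+\tau)$ is used once, in \eqref{eq:length}.

The empirical mean shows that the two arguments are different. On a narrow interval, its relative error can reach $\eta=\epsilon/(1-\epsilon)=\tau/2$. Inserting this in the final bound $2\eta/(1-\eta)$ of \cite{BMNP22} gives only the precision $\tau/(1-\tau/2)$, whereas Remark \ref{rem:rules} gives $\tau$.

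\appendix

\section{Proof of Proposition \ref{prop:complexity}}
\label{app}

As in \cite{Mnih08,BMNP22}, we bound the empirical variance and then the radius. The usual Chernoff argument takes the place of Bennett's inequality, and the single threshold $K$ suffices.

Let $R=b-a$ and fix $m\ge K$. Note that $K\ge1$, since $\nu<1$. The inequality $\log t\le t$ at $t=\nu m/(2p)$ gives
\begin{equation}\label{eq:log}
\log\frac{3}{d_m}=\log\frac{3}{\kappa\delta}+p\log m
\le\log\frac{3}{\kappa\delta}+p\log\frac{2p}{\nu}+\frac{\nu m}{2}\le\nu m .
\end{equation}
The variables $U_i=(Z_i-\mu)^2/R^2$ are independent, lie in $[0,1]$ and have expectation at most $v/R^2$. Since $e^u\le1+(e-1)u$ on $[0,1]$, we have $\mathbb{E}[e^{U_i}]\le\exp((e-1)v/R^2)$. Moreover $m\overline V_m\le R^2\sum_{i=1}^mU_i$. By Markov's inequality and \eqref{eq:log},
\[
\mathbb{P}(\overline V_m>ev)\le\exp(-emv/R^2)\,\mathbb{E}[e^{U_1}]^m
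\le\exp(-mv/R^2)\le\exp(-\nu m)\le\frac{d_m}{3}.
\]
So, with probability at least $1-4d_m/3$, we have both $\overline V_m\le ev$ and $\mu\in I_m$. In that case \eqref{eq:log} and $R\sqrt\nu\le\sqrt v$ yield
\[
c_m\le\sqrt{2ev\nu}+3R\nu\le\sqrt{\Gamma v\nu}\le\frac{\epsilon|\mu|}{1+\epsilon}.
\]
It follows that $\epsilon|\overline Z_m|\ge\epsilon(|\mu|-c_m)\ge c_m>0$, so $I_m$ is narrow. We have shown that
\[
\mathbb{P}(I_m\text{ is not narrow})\le\frac{4d_m}{3}\qquad\text{for all }m\ge K .
\]
The case $m=K$ gives $\mathbb{P}(M>K)\le4\delta/3$. Summing over $m\ge K$ and adding the $K$ indices $0,\dots,K-1$ gives $\mathbb{E}[W]\le K+4\delta/3$. \qed

\end{document}
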